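# An Online Feasible Point Method with Near-Optimal Communication for Every Convex Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who share a hard convex constraint need not talk in every round. They can agree on desired sets whose product is feasible, and then learn alone inside these sets. We ask how often the sets have to be renegotiated. The answer is given by one geometric quantity, the coupling modulus $\rho$. It measures how far the players can leave the constraint set when they move along a chord and one of them is ahead of the others. For every convex body, the minimax regret of deterministic, always-feasible play with $T$ rounds and fewer than $M$ meetings is of order $\sqrt T+T\rho(M^{-1/2})$, up to a factor of at most $\log M$ on the second term. The lower bound holds for arbitrary protocols, whether or not they use desired sets. For regret of order $\sqrt T$, a strongly convex coupling constraint requires $\Theta(\sqrt T)$ meetings, and no coupled constraint requires fewer. Every coupled polytope requires $\Theta(T)$ meetings, and every exponent in between occurs. We also identify exactly the constraint sets for which $o(T)$ meetings suffice.

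## 1 Introduction

We study $n$ players who learn online under a shared constraint $\mathcal C$ that may never be violated. For this setting, Sachs, Hadiji, van Erven and Staudigl (2024) introduced *desired sets*: each player announces a region, and the product of these regions is kept inside $\mathcal C$. In their online feasible point method (FPM), the players exchange sets in every round. They argue by example that sets can be better than single points, and they leave a general analysis of this advantage open.

An announced set remains valid until someone wants to leave it. This suggests measuring the value of desired sets by the communication they save. We consider the following protocol. In round $t$, each player $i$:

1. chooses an action $x_t^{(i)}$, where the joint action $x_t$ must lie in $\mathcal C$;
2. privately observes the gradient $g_t^{(i)}$ of her own loss;
3. may call a *meeting*, at which the players can exchange arbitrary information.

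Our question is: **how many meetings does a given constraint set require for a given regret?** We answer it with four results.

1. We define the *coupling modulus* $\rho$ of a convex body. Every deterministic protocol with fewer than $M$ meetings has worst-case regret $\Omega(\sqrt T+T\rho(M^{-1/2}))$ (Theorem 4.4).
2. We introduce the *lazy FPM*, in which a player calls a meeting only when she leaves her desired set. It matches the lower bound for every convex body, up to a logarithmic factor on the second term (Theorem 4.2).
3. For arbitrary convex individual constraints together with a strongly convex coupling constraint, we obtain regret $O(\sqrt T+T/M)$. This bound has no logarithmic factor and no explicit dependence on the dimension (Theorem 4.3).
4. We characterize when sets beat points. If the players announce only points, the optimal regret is $\Theta(T/\sqrt M)$ for $M\le T$. Sets improve on this order if and only if $\mathcal C$ has no *transfer face* (Corollary 4.5).

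**Practical Relevance.** A grid operator can assign each participant a range within which it may act without further approval. Local adjustments are cheap, whereas reissuing the ranges involves everyone. Our results show that the form of the shared limit matters. Under a quadratic limit, $O(\sqrt T)$ reissues preserve the optimal order of regret. Under a limit on the sum of the actions, $\Omega(T)$ are needed in the worst case.

**Related Work.** The closest quantitative result is due to Chen et al. (2020). They show that an online learner with fewer than $M$ switches has minimax regret $\Theta(T/\sqrt M)$. Their mini-batching method is feasible in our protocol and is, to our knowledge, the best previously available guarantee for it. Our lower bound adapts their stopped quadratic potential to players who may move in every round. We combine it with an indistinguishability argument of the kind standard in communication complexity.

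Van der Hoeven et al. (2022) study joint regret with a limit on message size, without a constraint coupling simultaneous actions. Event-triggered methods for constrained online optimization control cumulative constraint violation (Yu et al., 2023; Zhang et al., 2023), while we allow no violation. Meng et al. (2026) keep a coupled constraint satisfied along continuous-time equilibrium-seeking dynamics, in which the players have access to other players' decisions.

Several ingredients of our method have precedents. Communicating only upon leaving a local safe region is the principle of geometric monitoring (Sharfman et al., 2006) and dynamic model synchronization (Kamp et al., 2014). We count meetings with a determinant potential, as in Hazan et al. (2007) and Abbasi-Yadkori et al. (2011). Huang et al. (2017) and Dekel et al. (2017) exploit curvature of the feasible set, given favorable gradients or hints. We assume neither.

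**Outline.** Section 2 defines the problem and the coupling modulus. Section 3 describes the lazy FPM, and Section 4 states the upper and lower bounds. Section 5 applies them to equilibrium computation, and Section 6 discusses open questions. Examples and proofs are in the appendices.

**Notation.** Superscripts in brackets index players and subscripts index time. We write $\mathbb R^d=\prod_{i\in[n]}\mathbb R^{d^{(i)}}$ with $d\ge n\ge2$. The map $P_i:\mathbb R^d\to\mathbb R^d$ keeps block $i$ and sets the other blocks to zero. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=x^\top Ax$. The support function of $\mathcal C$ and the slack of $x$ in direction $c$ are
$$h(c)=\max_{x\in\mathcal C}\langle c,x\rangle,\qquad s_c(x)=h(c)-\langle c,x\rangle .$$
Constants hidden in asymptotic notation may depend on $\mathcal C$ and its division among the players, but not on $T$, $M$ or $\theta$.

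## 2 Online Learning with Few Meetings

### 2.1 Setting

**Assumption 2.1.** The set $\mathcal C\subset\mathbb R^d$ is compact and convex, has diameter $D$, and contains a ball with center $o$ and radius $r>0$. The gradients $g_t=(g_t^{(1)},\dots,g_t^{(n)})$ are arbitrary vectors with $\|g_t\|\le1$.

We call $\mathcal C$ *uncoupled* if it is a product of one set per player, and *coupled* otherwise.

**Definition 2.1 (Protocol).** Each player knows $\mathcal C$, $T$, $M$, her own past gradients, and the times and contents of past meetings. A protocol specifies her actions, calls and messages as deterministic functions of this information. It is *$M$-admissible* if, on every gradient sequence, $x_t\in\mathcal C$ for all $t\in[T]$ and fewer than $M$ meetings take place.

Performance is measured by the joint regret
$$\mathrm{Reg}_T=\max_{u\in\mathcal C}\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$
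We write $\mathrm{Reg}^*(T,M)$ for the infimum, over $M$-admissible protocols, of the worst-case regret. By linearization, our upper bounds also apply to convex losses.

**Definition 2.2 (Coupling Modulus).** For $\theta\in[0,1]$, let
$$\rho(\theta)=\max_{i\in[n]}\ \max_{x,y\in\mathcal C}\ \operatorname{dist}\Big(\frac{x+y}2+\theta P_i\frac{x-y}2,\ \mathcal C\Big).$$
We abbreviate $\rho_M=\rho(M^{-1/2})$.

To interpret this, suppose the players walk from $y$ to $x$. All have reached the midpoint, except that player $i$ is ahead by a fraction $\theta$ of the remaining way. Then $\rho(\theta)$ is the largest possible violation.

**Definition 2.3 (Transfer Face).** The set $\mathcal C$ has a *transfer face* if there are $c\in\mathbb R^d$, $i\in[n]$ and two maximizers $x,y$ of $\langle c,\cdot\rangle$ over $\mathcal C$ with $\langle P_ic,x-y\rangle\neq0$.

In words, the optimal total value at prices $c$ can be divided among the players in two different ways.

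### 2.2 Relation to existing geometric notions

**Proposition 2.1.**

1. The function $\rho$ is nondecreasing and $\rho(\theta)\le\theta D/2$. With maxima over $i\in[n]$, $\|c\|\le1$ and $x,y\in\mathcal C$,
$$\rho(\theta)=\max_{i,c,x,y}\frac{\theta\langle P_ic,x-y\rangle-s_c(x)-s_c(y)}2=\max_{i,c}\Big[\frac{h(c+\theta P_ic)+h(c-\theta P_ic)}2-h(c)\Big].\tag{1}$$
2. If $0<\theta\le t\le1/2$, then $\rho(t)\le14(t/\theta)^2\rho(\theta)$.
3. If $\mathcal C$ is uncoupled, then $\rho\equiv0$. Otherwise $\rho(1/2)>0$ and $\rho(\theta)\ge\frac27\rho(1/2)\theta^2$.
4. If $\mathcal C$ has a transfer face, then $\rho(\theta)=\Theta(\theta)$. Otherwise $\rho(\theta)=o(\theta)$ as $\theta\to0$.

By (1), $\rho$ is a modulus of smoothness of $h$ in which the only permitted perturbation is a rescaling of one player's block. Part 2 is the analogue of a classical property of moduli of smoothness (Figiel, 1976). The restriction on perturbations matters: rotating $\mathcal C$ can change the order of $\rho$ (Appendix A).

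The next lemma says that every convex body is approximately strongly convex in the directions $P_ic$.

**Lemma 2.2.** Let $\kappa=112M\rho_M+4D$. For all unit vectors $c$, all $u,z\in\mathcal C$ and all $i\in[n]$,
$$\langle P_ic,u-z\rangle^2\le\kappa\big(s_c(u)+s_c(z)+2\rho_M\big).$$

Both results are proved in Appendix B. We obtain a sharper regret bound for the following class.

**Definition 2.4 (Curved Coupling).** The set $\mathcal C$ has a *curved coupling* if $\mathcal C=\{x\in X:\phi(x)\le0\}$, where

- $X=\prod_iX^{(i)}$ is compact and convex;
- $\phi$ is $1$-Lipschitz and $\alpha$-strongly convex on $X$, with $\alpha>0$;
- some $z_0\in X$ satisfies $s_0:=-\phi(z_0)>0$.

The individual constraints $X^{(i)}$ need not be curved. Several strongly convex constraints can be combined by taking their maximum.

## 3 Lazy Feasible Point Method: Algorithm

**A Naive Algorithm: Holding Still.** For $M\le T$, the players can meet every $\lceil T/M\rceil$ rounds, take one joint projected gradient step, and hold their actions until the next meeting. This is mini-batching, and its regret is $O(DT/\sqrt M)$ (Chen et al., 2020). All desired sets are singletons.

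With larger sets, the players can react to their own gradients between meetings. We let them use twice the nominal step size, and take back half of the displacement at the next meeting. This produces a negative term in the regret, which is large precisely because some player has crossed her desired set. We spend this term on reducing the step size in the directions where the constraint is tight, which makes later meetings rarer.

### 3.1 Lazy Feasible Point Method with Ellipsoidal Desired Sets

The method uses a closed convex product set $X\supseteq\mathcal C$. The common state consists of a center $z$, a positive definite block-diagonal matrix $A=\operatorname{diag}(A^{(1)},\dots,A^{(n)})$, and a radius $b$. The desired sets are
$$\mathcal S^{(i)}=\big\{x\in X^{(i)}:\|x-z^{(i)}\|_{A^{(i)}}\le b/\sqrt n\big\}.$$

> **Algorithm 1 (Lazy FPM, player $i$).** Set $z=z_0$, $A=\sigma_0I$ and $x_1=z_0$. For $t=1,\dots,T$:
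>
> 1. Play $x_t^{(i)}$ and observe $g_t^{(i)}$.
> 2. Let $y^{(i)}$ be the $\|\cdot\|_{A^{(i)}}$-projection of $x_t^{(i)}-2(A^{(i)})^{-1}g_t^{(i)}$ onto $X^{(i)}$.
> 3. Call a meeting if $y^{(i)}\notin\mathcal S^{(i)}$.
> 4. If nobody calls, set $x_{t+1}^{(i)}=y^{(i)}$.
> 5. Otherwise, exchange the points $y^{(j)}$ and put $\bar y=(y+z)/2$ and $m=\|y-z\|_A$. Replace $(z,A)$ by $(z^+,A^+)$, recompute $b$, and set $x_{t+1}=z^+$.

We specify $b$ and $(z^+,A^+)$ by one of two rules.

**General Rule.** Take $X=\mathbb R^d$, $z_0=o$ and a parameter $\epsilon\in(0,r)$. Let $\mathcal C_\epsilon=o+(1-\epsilon/r)(\mathcal C-o)$. The radius is
$$b=\min_{\|c\|=1}\frac{s_c(z)}{\|c\|_{A^{-1}}}.$$
Let $c$ be a minimizer, chosen by a common tie-breaking rule. With $\kappa$ from Lemma 2.2, define
$$\lambda=\frac{\epsilon}{24n\|c\|_{A^{-1}}^2},\qquad V=\frac1{2n\kappa}\sum_{i=1}^n(P_ic)(P_ic)^\top,$$
$$z^+=\operatorname*{argmin}_{x\in\mathcal C_\epsilon}\ \tfrac12\|x-\bar y\|_A^2+\lambda\big(\langle c,x\rangle+\|x-z\|_V^2\big),\qquad A^+=A+2\lambda V.$$
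Since $V$ is block diagonal, so is $A^+$.

**Curved Rule.** Take $X$, $\phi$ and $z_0$ from Definition 2.4. The matrix is always of the form $A=\sigma I$, and the radius is $b=-\sqrt\sigma\,\phi(z)$. For a parameter $\beta>0$, put $\gamma=\beta+m^2/8$ and
$$z^+=\operatorname*{argmin}_{x\in X:\ \phi(x)<0}\ \frac\sigma2\|x-\bar y\|^2-\gamma\log(-\phi(x)),\qquad \lambda=\frac{\gamma}{-\phi(z^+)},\qquad\sigma^+=\sigma+\alpha\lambda .$$

Under either rule, each player sends a single point per meeting.

## 4 Lazy Feasible Point Method: Feasibility and Optimality

**Theorem 4.1 (Feasibility).** Under either rule, $x_t\in\prod_i\mathcal S^{(i)}\subseteq\mathcal C$ in every round.

**Theorem 4.2 (Regret for Every Convex Body).** Set
$$\epsilon=\frac{25n^2d\,\kappa}{M}\log\Big(e+\frac{MD^2}{\kappa^2}\Big),\qquad\sigma_0=\frac{\sqrt T}D+\frac{\epsilon T}{rD}.$$
Run Algorithm 1 with the general rule if $\epsilon<r$, and always play $o$ otherwise. This protocol is $M$-admissible, and
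$$\mathrm{Reg}_T\le\frac32D\sqrt T+\frac{3D}{2r}\,\epsilon T .$$
In particular, for every coupled $\mathcal C$ there is a constant $k_{\mathcal C}$ such that, for all $T$ and $M$,
$$\mathrm{Reg}^*(T,M)\le\frac32D\sqrt T+k_{\mathcal C}\,T\rho_M\log\frac{D}{\sqrt M\rho_M}.\tag{2}$$

By Proposition 2.1, the logarithm in (2) is $O(\log(2M))$. It is bounded when $\mathcal C$ has a transfer face. It can also be removed at the opposite extreme.

**Theorem 4.3 (Regret for Curved Couplings).** Suppose $\mathcal C$ has a curved coupling, and set
$$\omega=\alpha s_0,\qquad\beta=\frac{200nDT}{\omega M^2},\qquad\sigma_0=\frac{\sqrt T}D+\frac{\alpha^2\beta}{5n}.$$
Run Algorithm 1 with the curved rule if $M>200n/\omega$, and always play $z_0$ otherwise. This protocol is $M$-admissible, and
$$\mathrm{Reg}_T\le\frac32D\sqrt T+\frac{200nD}{\alpha s_0}\cdot\frac TM .$$

These three theorems are proved in Appendix C. The next one shows that richer messages and other rules for calling meetings cannot do substantially better.

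**Theorem 4.4 (Lower Bound).** For every $\mathcal C$, every $T$ and every $M\ge4$,
$$\mathrm{Reg}^*(T,M)\ge10^{-6}\big(D\sqrt T+T\rho_M\big).$$

The proof is in Appendix D. The adversary switches one player's gradient on and off while keeping all other gradients constant. Until the next meeting, the other players cannot know how much room to leave her.

### 4.1 Comparison to Holding Still

A *point protocol* is one in which the actions do not depend on gradients received since the last meeting. For every $\mathcal C$, such protocols have regret $\Omega(T/\sqrt M)$ (Appendix D). They therefore need $\Omega(T)$ meetings to attain regret $O(\sqrt T)$.

For comparison, let $M^*(T)$ be the smallest $M$ with $\mathrm{Reg}^*(T,M)\le2D\sqrt T$. Joint projected gradient descent has regret at most $D\sqrt T$, so $M^*(T)\le T$.

**Corollary 4.5.**

1. If $\mathcal C$ is uncoupled, no meetings are needed. If it is coupled, then $\mathrm{Reg}^*(T,M)=\Omega(\sqrt T+T/M)$ and $M^*(T)=\Omega(\sqrt T)$.
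2. If $\mathcal C$ is coupled and the coupling is curved, then $\mathrm{Reg}^*(T,M)=\Theta(\sqrt T+T/M)$ and $M^*(T)=\Theta(\sqrt T)$.
3. If $\mathcal C$ has a transfer face, then $\mathrm{Reg}^*(T,M)=\Theta(\sqrt T+T/\sqrt M)$ and $M^*(T)=\Theta(T)$. This includes every coupled polytope.
4. If $\mathcal C$ has no transfer face, then $\mathrm{Reg}^*(T,M)\le\frac32D\sqrt T+T\cdot o(M^{-1/2})$ and $M^*(T)=o(T)$.
5. For every $a\in[1/2,1)$, some planar body has $M^*(T)=T^{a+o(1)}$.

*Proof.* On a product set, projected gradient descent decomposes over the players and needs no meetings. Now let $\mathcal C$ be coupled. The lower bounds follow from Theorem 4.4, Proposition 2.1 and the monotonicity of $\mathrm{Reg}^*$ in $M$. The upper bound in part 2 is Theorem 4.3.

For parts 3 and 4, put $w_M=D/(\sqrt M\rho_M)\ge2$. The second term of (2) equals
$$k_{\mathcal C}\,\frac{DT}{\sqrt M}\cdot\frac{\log w_M}{w_M}.$$
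The last factor is always bounded, and it tends to zero when there is no transfer face. In that case, for any fixed $\eta>0$, the choice $M=\lceil\eta T\rceil$ gives regret at most $2D\sqrt T$ for large $T$. The claim about polytopes and part 5 follow from Examples A.1 and A.3. ∎

## 5 Relation to Equilibrium Computation

Consider a repeated generalized Nash equilibrium problem with shared constraint $\mathcal C$. Let each loss $\nu^{(i)}$ be convex and differentiable in $x^{(i)}$, and put $F(x)=(\nabla_{x^{(i)}}\nu^{(i)}(x))_{i\in[n]}$. The players observe the blocks of $g_t=F(x_t)$.

Assume that $F$ is continuous and monotone on $\mathcal C$, with $\|F\|\le1$. The zeros in $\mathcal C$ of
$$\operatorname{gap}(x)=\max_{u\in\mathcal C}\langle F(u),x-u\rangle$$
are then the variational equilibria, each of which is a generalized Nash equilibrium.

**Corollary 5.1.** The average $\bar x_T=\frac1T\sum_tx_t$ satisfies $\operatorname{gap}(\bar x_T)\le\mathrm{Reg}_T/T$. For a curved coupling, the lazy FPM therefore reaches gap $\eta$ with $O(\eta^{-2})$ rounds of feasible play and $O(\eta^{-1})$ meetings.

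*Proof.* Monotonicity gives $\langle F(u),x_t-u\rangle\le\langle g_t,x_t-u\rangle$. Average over $t$ and apply Theorem 4.3. ∎

The corresponding guarantee for holding still uses $O(\eta^{-2})$ meetings. The corollary does not require $F$ to be Lipschitz. In contrast to the benign games of Sachs et al. (2024), the equilibrium may lie on the boundary of $\mathcal C$.

## 6 Discussion and Future Work

**The Remaining Logarithm.** Our rates are exact for product sets, curved couplings and bodies with a transfer face. For the remaining bodies, we do not know whether the logarithm in (2) is necessary. We have not optimized the dependence on $n$, $d$ or $D/r$.

**Weaker Adversaries.** Theorem 4.4 extends to randomized protocols when the adversary knows the random seed. It does not cover hidden randomness against an oblivious adversary. Nor does it cover a fixed game, where a player's gradient may reveal the actions of the others. Fewer meetings may suffice in these settings.

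**Computation.** The curved rule solves one convex program per meeting. The general rule also needs the largest ellipsoid in $\mathcal C$ with a given center and shape, and we make no claim about the cost of finding it.

## A Examples

**Example A.1 (Polytopes).** If every facet normal of a polytope is supported on a single block, then the polytope is uncoupled. A coupled polytope therefore has a facet with normal $c$ such that $0\ne P_ic\ne c$ for some $i$. Since $P_ic$ is not parallel to $c$, the function $\langle P_ic,\cdot\rangle$ is not constant on this facet. The facet is thus a transfer face.

**Example A.2 (The $\ell_q$ Ball).** Let $\mathcal C$ be the unit ball of $\ell_q$ with $1<q<\infty$, and let $p=q/(q-1)$. Then $h=\|\cdot\|_p$. For $\|c\|_p=1$ and $w=\|P_ic\|_p^p$,
$$h(c+aP_ic)=\big(1-w+w(1+a)^p\big)^{1/p}.$$
The second derivative in $a$ is bounded uniformly over $w\in[0,1]$ and $|a|\le1/2$. By Proposition 2.1, $\rho(\theta)=\Theta(\theta^2)$. Hence $M^*(T)=T^{1/2+o(1)}$ for every $q$.

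**Example A.3 (The Rotated $\ell_q$ Ball).** For two scalar players and $q\ge2$, let
$$\mathcal C=\big\{x:|x^{(1)}+x^{(2)}|^q+|x^{(1)}-x^{(2)}|^q\le1\big\}.$$
Here $h(c)=\frac12\|(c_1+c_2,\,c_1-c_2)\|_p$ with $p=q/(q-1)\in(1,2]$. The scalar inequality $|a+b|^p+|a-b|^p\le2(|a|^p+|b|^p)$ and Jensen's inequality give, for $v\neq0$,
$$\frac{\|v+w\|_p+\|v-w\|_p}2\le\big(\|v\|_p^p+\|w\|_p^p\big)^{1/p}\le\|v\|_p+\frac{\|w\|_p^p}{\|v\|_p^{p-1}}.$$
By homogeneity it suffices to consider unit vectors $c$ in (1), so $\rho(\theta)=O(\theta^p)$. Conversely, for $c=(1,1)$,
$$h(c\pm\theta P_1c)=\tfrac12\big((2\pm\theta)^p+\theta^p\big)^{1/p}=\tfrac12(2\pm\theta)+\Theta(\theta^p).$$
Thus $\rho(\theta)=\Theta(\theta^p)$, and Theorems 4.2 and 4.4 give $M^*(T)=T^{1-1/q+o(1)}$.

## B Properties of the Coupling Modulus: Missing Proofs

**Proof of Proposition 2.1.**

*Part 1.* We have $\operatorname{dist}(w,\mathcal C)=\max_{\|c\|\le1}[\langle c,w\rangle-h(c)]$. Substituting this into the definition of $\rho$ gives the first expression in (1). Maximizing over $x$ and $y$ gives the second. The function $\rho$ is convex and nonnegative with $\rho(0)=0$, so it is nondecreasing. Since $(x+y)/2\in\mathcal C$, we have $\rho(\theta)\le\theta D/2$.

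*Part 2.* Fix $i$ and $\|c\|\le1$. Put $c_a=c+aP_ic$ and $H(a)=h(c_a)$. Let $k=\lceil2t/\theta\rceil\le3t/\theta$ and $\delta=t/k\le\theta/2$. For $|a|\le1/2$,
$$\|c_a\|\le\frac32,\qquad c_{a\pm\delta}=c_a\pm\frac{\delta}{1+a}P_ic_a,\qquad\frac\delta{1+a}\le\theta .$$
By (1) and homogeneity, $\Delta(a):=H(a+\delta)+H(a-\delta)-2H(a)\le3\rho(\theta)$. Summing second differences,
$$H(t)+H(-t)-2H(0)=\sum_{|j|<k}(k-|j|)\Delta(j\delta)\le3k^2\rho(\theta)\le27(t/\theta)^2\rho(\theta).$$
Divide by two and maximize over $i$ and $c$.

*Part 3.* Each block of the point in Definition 2.2 is a convex combination of the corresponding blocks of $x$ and $y$. Hence $\rho\equiv0$ for a product set.

Conversely, suppose $\rho(1/2)=0$, and fix $c$ and $i$. By (1), the convex function $f(a)=h(c-P_ic+aP_ic)$ satisfies $f(a/2)+f(3a/2)=2f(a)$ for all $a>0$. It is therefore affine on each interval $[a/2,3a/2]$, and hence on $[0,\infty)$. Its slope is $\lim_{a\to\infty}f(a)/a=h(P_ic)$, so
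$$h(c)=h(c-P_ic)+h(P_ic).$$
Iterating gives $h(c)=\sum_ih(P_ic)$. This is the support function of the product of the projections of $\mathcal C$, so $\mathcal C$ is uncoupled.

The quadratic lower bound follows from part 2 with $t=1/2$ when $\theta\le1/2$, and from monotonicity otherwise.

*Part 4.* Given a transfer face, normalize $c$ and order $x,y$ so that $\langle P_ic,x-y\rangle>0$. Then (1) gives $\rho(\theta)\ge\theta\langle P_ic,x-y\rangle/2$.

Conversely, suppose $\rho(\theta_k)\ge\eta\theta_k$ for some $\eta>0$ and some sequence $\theta_k\downarrow0$. The maximizers in (1) then satisfy
$$\langle P_ic,x-y\rangle\ge2\eta\qquad\text{and}\qquad s_c(x)+s_c(y)\le\theta_kD.$$
A convergent subsequence of these maximizers yields a transfer face. ∎

**Proof of Lemma 2.2.** Let $w=|\langle P_ic,u-z\rangle|\le D$ and $t=2w/\kappa\le1/2$. Monotonicity covers the case $t\le M^{-1/2}$, and part 2 of Proposition 2.1 covers the other case. Together they give
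$$\rho(t)\le\rho_M+14Mt^2\rho_M\le\rho_M+\kappa t^2/8.$$
By (1),
$$tw\le s_c(u)+s_c(z)+2\rho_M+\kappa t^2/4 .$$
Since $tw-\kappa t^2/4=w^2/\kappa$, the claim follows. ∎

## C Feasibility and Regret of the Lazy FPM: Missing Proofs

**Proof of Theorem 4.1.** Under the general rule, $z\in\mathcal C_\epsilon$. By convexity, $\mathcal C$ contains the ball of radius $\epsilon$ around $z$, so $s_c(z)\ge\epsilon$ for every unit vector $c$. Under the curved rule, $\phi(z)<0$. In both cases $b>0$ and $z^{(i)}\in\mathcal S^{(i)}$. Steps 3–5 then ensure that $x_t^{(i)}\in\mathcal S^{(i)}$ in every round.

Any $x\in\prod_i\mathcal S^{(i)}$ lies in $X$ and satisfies $\|x-z\|_A\le b$. Under the general rule, this gives
$$\langle c,x\rangle\le\langle c,z\rangle+b\|c\|_{A^{-1}}\le h(c)$$
for every unit vector $c$. Under the curved rule, it gives $\phi(x)\le\phi(z)+\|x-z\|\le0$. In both cases $x\in\mathcal C$. ∎

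### C.1 Technical Results

Let $K$ be the number of meetings. At each meeting some player has left her desired set, so
$$b\le\sqrt n\,m.\tag{3}$$
Under both rules, $A\succeq\sigma_0I$ throughout.

**Lemma C.1.** Fix $u\in\mathcal C$. Suppose that, for every $k$, the $k$-th meeting satisfies
$$\tfrac12\|u-z^+\|_{A^+}^2\le\tfrac12\|u-\bar y\|_A^2+\tfrac18m^2+E_k(u).\tag{4}$$
Then
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac{\sigma_0}2\|u-z_0\|^2+\frac T{\sigma_0}+\sum_{k=1}^KE_k(u).$$
If (4) holds for $u=z_0$ and $\sigma_0\ge\sqrt T/D$, then $-\sum_kE_k(z_0)\le2DT$.

*Proof.* Since $A$ is block diagonal and $X$ is a product, $y$ is the $\|\cdot\|_A$-projection of $x_t-2A^{-1}g_t$ onto $X$. Nonexpansiveness gives
$$\langle g_t,x_t-u\rangle\le\tfrac14\|x_t-u\|_A^2-\tfrac14\|y-u\|_A^2+1/\sigma_0 .$$
Call the rounds between consecutive meetings a *phase*. A phase of length $\tau$ that starts at $z$ and ends with $y$ contributes at most
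$$\tfrac14\|u-z\|_A^2-\tfrac14\|u-y\|_A^2+\tau/\sigma_0.$$
The parallelogram identity reads
$$\tfrac14\|u-z\|_A^2+\tfrac14\|u-y\|_A^2=\tfrac12\|u-\bar y\|_A^2+\tfrac18m^2 .$$
By (4), the phase that ends with meeting $k$ therefore contributes at most
$$\tfrac12\|u-z\|_A^2-\tfrac12\|u-z^+\|_{A^+}^2+E_k(u)+\tau/\sigma_0.$$
An unfinished last phase contributes at most $\frac12\|u-z\|_A^2+\tau/\sigma_0$. Summing over phases proves the first claim.

For $u=z_0$, the left-hand side of that claim is at least $-DT$ by Theorem 4.1. Also $T/\sigma_0\le DT$. This proves the second claim. ∎

### C.2 Regret Bounds

**Proof of Theorem 4.2.** If $\epsilon\ge r$, constant play has regret at most $DT$, which satisfies the bound. Assume $\epsilon<r$, and note that $\epsilon\ge\kappa/M\ge2\rho_M$.

*Step 1: one meeting.* Write $s=s_c(z)\ge\epsilon$ and $a=\|c\|_{A^{-1}}$, so that $b=s/a$. Define
$$q(x)=\|x-z\|_V^2-s_c(x)-s,\qquad\Psi(x)=\tfrac12\|x-\bar y\|_A^2+\lambda q(x).$$
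The quadratic $\Psi$ has Hessian $A^+$, and $z^+$ minimizes it over $\mathcal C_\epsilon$. Hence
$$\tfrac12\|u-z^+\|_{A^+}^2\le\Psi(u)-\Psi(z^+)\qquad\text{for all }u\in\mathcal C_\epsilon.\tag{5}$$

We first bound $\Psi(u)$. By Lemma 2.2,
$$\|u-z\|_V^2\le\tfrac12\big(s_c(u)+s+\epsilon\big)\le\tfrac12s_c(u)+s,$$
so $q(u)\le-s_c(u)/2$.

Next we bound $\Psi(z^+)$ from below. For any $x$,
$$s_c(x)=s-\langle c,x-z\rangle\le s+a\|x-\bar y\|_A+am/2.$$
Dropping the term $\|x-z\|_V^2$ and minimizing over the value of $\|x-\bar y\|_A$ gives
$$\Psi(x)\ge-\tfrac12(\lambda a)^2-\lambda a\,(2b+m/2).$$
By (3),
$$\lambda a=\frac{\epsilon}{24na}\le\frac b{24n}\le\frac m{24\sqrt n}.$$
Using (3) once more,
$$\Psi(z^+)\ge-m^2\Big(\frac1{1152}+\frac1{12}+\frac1{48}\Big)\ge-\frac{m^2}8 .$$
Thus (5) implies (4) for all $u\in\mathcal C_\epsilon$, with $E_k(u)=-\lambda_ks_{c_k}(u)/2\le0$. Here $\lambda_k$ and $c_k$ are the values at meeting $k$.

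*Step 2: regret.* Every point of $\mathcal C$ is within distance $\epsilon D/r$ of $\mathcal C_\epsilon$. By Lemma C.1,
$$\mathrm{Reg}_T\le\frac{\sigma_0D^2}2+\frac T{\sigma_0}+\frac{\epsilon DT}r\le\frac32D\sqrt T+\frac{3D}{2r}\epsilon T .$$

*Step 3: number of meetings.* Since $s_{c_k}(o)\ge r$, the second claim of Lemma C.1 gives $\sum_k\lambda_k\le4DT/r$. Meeting $k$ increases the trace of $A$ by $\lambda_k/(n\kappa)$. Let $A_K$ be the final matrix. By the AM–GM inequality, $\sigma_0\ge\epsilon T/(rD)$ and $nd\ge4$,
$$\det(A_K/\sigma_0)\le\Big(1+\frac{4DT}{rn\kappa d\sigma_0}\Big)^d\le\Big(1+\frac{D^2}{\kappa\epsilon}\Big)^d\le\Big(1+\frac{MD^2}{\kappa^2}\Big)^d.$$

On the other hand, $\sum_i\|P_ic\|_{A^{-1}}^2=a^2$ because $A$ is block diagonal. Hence at every meeting
$$\frac{\det A^+}{\det A}\ge1+2\lambda\operatorname{tr}(A^{-1}V)=1+\frac{\lambda a^2}{n\kappa}=1+\frac\epsilon{24n^2\kappa}\ge\exp\Big(\frac\epsilon{25n^2\kappa}\Big),$$
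where the last step uses $\epsilon<r\le\kappa$. Comparing the two bounds,
$$K\le\frac{25n^2d\kappa}\epsilon\log\Big(1+\frac{MD^2}{\kappa^2}\Big)<M .$$

*Step 4: the form (2).* For coupled $\mathcal C$, part 3 of Proposition 2.1 gives $\kappa/M=O(\rho_M)$. With $w_M=D/(\sqrt M\rho_M)\ge2$, we also have
$$e+MD^2/\kappa^2\le e+w_M^2\le w_M^3.$$
Hence $\epsilon=O(\rho_M\log w_M)$, which gives (2). ∎

**Proof of Theorem 4.3.** If $M\le200n/\omega$, the claimed bound exceeds $DT$ and is immediate. Assume $M>200n/\omega$.

*Step 1: one meeting.* The minimizer $z^+$ exists because $X$ is compact and $\phi(z_0)<0$. We claim that it also minimizes
$$\Psi(x)=\frac\sigma2\|x-\bar y\|^2+\lambda\phi(x)$$
over $X$. Indeed, fix $u\in X$ and move from $z^+$ to $z^++t(u-z^+)$. By convexity of $\phi$, the barrier objective changes by at most $t(\Psi(u)-\Psi(z^+))+O(t^2)$ as $t\downarrow0$. This change is nonnegative, which proves the claim.

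The function $\Psi$ is $\sigma^+$-strongly convex, so
$$\frac{\sigma^+}2\|u-z^+\|^2\le\Psi(u)-\Psi(z^+)\qquad\text{for all }u\in X.\tag{6}$$
Moreover, $\Psi(z^+)\ge\lambda\phi(z^+)=-\beta-m^2/8$. Thus (4) holds with $E_k(u)=\beta+\lambda_k\phi(u)$.

*Step 2: growth of $\sigma$.* Taking $u=\bar y$ in (6) and using that $\phi$ is $1$-Lipschitz gives $\|z^+-\bar y\|\le\lambda/\sigma$. Together with (3),
$$-\phi(z^+)\le\frac{b}{\sqrt\sigma}+\frac m{2\sqrt\sigma}+\frac\lambda\sigma\le\frac{3\sqrt n\,m}{2\sqrt\sigma}+\frac\lambda\sigma .$$
Multiply by $\lambda$ and apply the AM–GM inequality:
$$\beta+\frac{m^2}8\le\frac{m^2}8+\Big(\frac{9n}2+1\Big)\frac{\lambda^2}\sigma\le\frac{m^2}8+\frac{5n\lambda^2}\sigma .$$
With $\zeta=\alpha\sqrt{\beta/(5n)}$, this yields $\sigma^+\ge\sigma+\zeta\sqrt\sigma$. Since $\sigma\ge\sigma_0\ge\zeta^2$, it follows that $\sqrt{\sigma^+}\ge\sqrt\sigma+\zeta/3$. The total increase $\alpha\sum_k\lambda_k$ of $\sigma$ is therefore at least $K^2\zeta^2/9$.

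*Step 3: number of meetings.* The second claim of Lemma C.1 gives $s_0\sum_k\lambda_k\le2DT+K\beta$. Hence
$$\frac{K^2\omega\beta}{45n}\le2DT+K\beta .$$
Suppose $K\ge M$. Then $K>90n/\omega$, so $K\beta$ is at most half of the left-hand side. This gives $K^2\omega\beta\le180nDT$, which contradicts $M^2\omega\beta=200nDT$. Thus $K<M$.

*Step 4: regret.* For $u\in\mathcal C$ we have $E_k(u)\le\beta$. Along a diameter of $\mathcal C$, the slope of $\phi$ stays in $[-1,1]$ and increases at rate at least $\alpha$. Hence $\alpha D\le2$, and so $\zeta^2D^2/2\le\beta$. Lemma C.1 now gives
$$\mathrm{Reg}_T\le\tfrac32D\sqrt T+(K+1)\beta\le\tfrac32D\sqrt T+M\beta,$$
which is the claimed bound. ∎

## D Lower Bounds: Missing Proofs

Fix vectors $c,v$ of norm at most one, and put $g^\xi=-\frac12(c+\xi v)$ for $\xi\in\{-1,0,1\}$. After any history, we compare two continuations, one repeating $g^{+1}$ and the other repeating $g^{-1}$. Let $x^+$ and $x^-$ denote the joint actions in the same round of these two continuations.

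**Lemma D.1.** Consider an $M$-admissible protocol with the following property. After any history, and as long as neither continuation has produced a meeting,
$$\langle c+v,x^+\rangle+\langle c-v,x^-\rangle\le2h(c).\tag{7}$$
Let $\theta=1/(40\sqrt M)$ and $\delta=\frac12\big(h(c+\theta v)+h(c-\theta v)\big)-h(c)$. If $T\ge320M$, then some gradient sequence has $\mathrm{Reg}_T\ge\delta T/12$.

*Proof.* We prove $\mathrm{Reg}_T\ge\delta T/6$ when $T=320M\tau$ for an integer $\tau\ge1$. The general case follows by rounding $T$ down to this form and using zero gradients in the remaining rounds.

*The potential.* Choose $\ell\in\mathbb R$ so that the convex function $H(a)=h(c+av)-h(c)-\ell a$ satisfies $H(\theta)=H(-\theta)=\delta$. Since $H(0)=0$, convexity gives
$$H(a)\ge\delta\ \text{ for }|a|\ge\theta,\qquad H(a)\ge-\delta\ \text{ for }|a|\le\theta .$$
For a sequence $g_t=g^{\xi_t}$, define
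$$W_t=\sum_{j\le t}\xi_j,\qquad f_t=\langle c+\xi_tv,x_t\rangle-h(c)-\ell\xi_t.$$
Put $J=\theta T=8\sqrt M\tau$ and $\gamma=\delta T/(2J^2)$, so that $\gamma\tau^2=\delta T/(128M)$. With the potential $Q_t=\gamma W_t^2-\sum_{j\le t}f_j$, we have the identity
$$2\,\mathrm{Reg}_T=Q_T+T\,H(W_T/T)-\gamma W_T^2.\tag{8}$$

*One block.* The adversary builds the sequence in blocks. At the start of a block, it simulates both continuations. It stops after the first round at the end of which either continuation calls a meeting, or after $\tau$ rounds, whichever comes first. Let $l\in[\tau]$ be the resulting length.

By (7), $f_t^++f_t^-\le0$ in each of these $l$ rounds. The two increments of $Q$ therefore satisfy
$$\Delta Q^++\Delta Q^-\ge2\gamma l^2.$$
If one increment is at least $\gamma\tau^2$, the adversary selects that continuation. Otherwise $l<\tau$, so one continuation ends in a meeting, and both increments exceed $-\gamma\tau^2$. The adversary then selects a continuation that ends in a meeting.

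Consequently, every block raises $Q$ by at least $\gamma\tau^2$, except for fewer than $M$ blocks, each of which lowers it by at most $\gamma\tau^2$.

*The whole sequence.* The adversary starts new blocks as long as $|W_t|<J$ and at least $\tau$ rounds remain. Afterwards it uses $\xi_t=0$. In those rounds feasibility gives $f_t\le0$, so $Q$ does not decrease. There are two cases.

If $|W_T|\ge J$, then $|W_T|\le J+\tau\le9J/8$ and $Q_T\ge-M\gamma\tau^2$. By (8),
$$2\,\mathrm{Reg}_T\ge\Big(-\frac1{128}+1-\frac{81}{128}\Big)\delta T\ge\frac{\delta T}3 .$$

If $|W_T|<J$, then the blocks cover more than $T-\tau$ rounds, so there are at least $320M$ of them. Hence $Q_T\ge318M\gamma\tau^2$. By (8),
$$2\,\mathrm{Reg}_T\ge\Big(\frac{318}{128}-1-\frac12\Big)\delta T\ge\frac{\delta T}3 .$$
In both cases $\mathrm{Reg}_T\ge\delta T/6$. ∎

**Proof of Theorem 4.4.** Let $v_0$ be a unit vector along a diameter of $\mathcal C$, so that $h(v_0)+h(-v_0)=D$. Take $g_t=\xi_tv_0$ with independent uniform signs $\xi_t$. Every protocol has expected loss zero, so its expected regret is
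$$\frac D2\,\mathbb E\Big|\sum_t\xi_t\Big|\ge\frac{D\sqrt T}4$$
by Khintchine's inequality. If $T<320M$, then $T\rho_M\le DT/(2\sqrt M)\le9D\sqrt T$, and the theorem follows.

Now let $T\ge320M$. Choose $i$ and $c$ attaining the last maximum in (1) at $\theta=1/(40\sqrt M)$, and take $v=P_ic$. The vectors $g^{+1}$ and $g^{-1}$ differ only in block $i$. Until a meeting occurs, every other player therefore has the same information in both continuations, and $x^+$ and $x^-$ agree outside block $i$. Since $c-v$ vanishes on block $i$,
$$\langle c+v,x^+\rangle+\langle c-v,x^-\rangle=2\langle c,x^+\rangle\le2h(c).$$
Thus every admissible protocol satisfies (7). Lemma D.1 and part 2 of Proposition 2.1, which applies because $M\ge4$, give
$$\mathrm{Reg}^*(T,M)\ge\frac T{12}\,\rho\Big(\frac1{40\sqrt M}\Big)\ge\frac{T\rho_M}{12\cdot14\cdot1600}.$$
Averaging this with the bound $D\sqrt T/4$ proves the theorem. ∎

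**Point Protocols.** For a point protocol, $x^+=x^-$ until the next meeting. Hence (7) holds with $c=0$ and $v=v_0$, for which $\delta=\theta D/2$. For $T\ge320M$, Lemma D.1 gives worst-case regret at least $DT/(960\sqrt M)$. For smaller $T$, the same bound follows from the lower bound $D\sqrt T/4$. This is the rate of Chen et al. (2020), as used in Section 4.1.
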